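\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{charter}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}

\title{The worst-case dimension of the EU council's voting rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kober and Weltge (2021) showed that at least $8$ weighted games are needed to write the voting rule of the EU council, with the populations of 2014, as an intersection.
Ley, Merkert, and Strautz (2026) proved that this number, the dimension, equals $8$ for these and for three later data sets.

We determine how large the dimension of the same rule can be when the populations are arbitrary.
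For every number $n \ge 27$ of member states, the maximum is exactly $n-2$.
In particular, an explicit (artificial) population vector for $28$ states gives dimension $26$, and no vector gives more.
If the minimum size four of a blocking minority is replaced by a fixed $b \ge 4$, the maximum is $\Theta(n^{b-3})$.
\end{abstract}

\section{Introduction}

A yes/no voting rule on a finite set $M$ is modeled by a \emph{simple game}, that is, by a family of \emph{winning} coalitions $C \subseteq M$ that is closed under taking supersets.
For $a \in \R^M$ and $C \subseteq M$ we write $a(C) \coloneqq \sum_{i \in C} a_i$.
The game is \emph{weighted} if, for some $a \in \R^M_{\ge 0}$ and some quota, the winning coalitions are those for which $a(C)$ reaches the quota.
The \emph{dimension} of a simple game is the least number of weighted games that have it as their intersection, see~\cite{TaylorZwicker}.

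Rules in actual use tend to have dimension at most three, a value attained by the EU council under the Treaty of Nice~\cite{Freixas} and by the Legislative Council of Hong Kong~\cite{CheungNg}.
The rule introduced by the Treaty of Lisbon is an exception.
For $n$ member states $M = \{1,\dots,n\}$ with populations $p \in \R^M_{>0}$, it declares $C$ winning if
\begin{equation}\label{eqRule}
	\bigl( |C| \ge 0.55\,n \ \text{ and } \ p(C) \ge 0.65\,p(M) \bigr) \quad \text{or} \quad |M \setminus C| \le 3.
\end{equation}
For the $28$ states and the populations of 2014, Kurz and Napel~\cite{KurzNapel} placed the dimension between $7$ and $13368$.
Chen, Cheung, and Ng~\cite{Chen} lowered the upper bound to $24$, and Kober and Weltge~\cite{KoberWeltge} raised the lower bound to $8$.
Recently, Ley, Merkert, and Strautz~\cite{Ley} closed the gap by a computer search: the dimension is $8$ for the data of 2014, and also for those of 2020, 2021, and 2026.

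The bound of Kober and Weltge therefore cannot be raised for their data.
The treaty, however, fixes neither the populations nor the number of states, and one may ask how many weighted games the rule itself can require.
We are not aware of a published population vector for which more than $8$ are known to be necessary.
Our main result gives the exact answer for the present number of states and for every larger one.

\begin{thm}\label{thmMain}
	For every $n \ge 27$, the maximum dimension of the rule~\eqref{eqRule} over all population vectors $p \in \R^M_{>0}$ is exactly $n-2$.
\end{thm}

Thus the maximum is $25$ for $27$ states and $26$ for $28$ states.
The populations that attain it are not realistic, since two states hold more than $60\%$ of the total.
We also show that the linear growth is tied to the required size four of a blocking minority.

\begin{thm}\label{thmGeneral}
	Fix $b \ge 4$ and replace the last condition in~\eqref{eqRule} by $|M \setminus C| \le b-1$.
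	As $n \to \infty$, the maximum dimension over all $p \in \R^M_{>0}$ is $\Theta(n^{b-3})$.
\end{thm}

Our lower bound follows the approach of~\cite{KurzNapel,KoberWeltge}, in which one colors losing coalitions so that each color class can be rejected by one weighted game.
From these papers we also take the idea of adding one coalition that loses only because of its cardinality.
O'Dwyer and Slinko~\cite{ODwyerSlinko} and Kurz~\cite[Proposition~3.6]{Kurz} obtained games of linear dimension with two types of voters by attaching pairwise disjoint pairs of weak voters to the strong voters.
Such a clique uses three voters for each weighted game.
To get down to one, we use all pairs of weak voters, which brings in the Kneser graph of pairs, and we run the construction twice on the same voters.
The main work is to show that the two copies cannot save anything by sharing weighted games.
No proof in this paper relies on a computer.

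\paragraph{Outline.}
Section~\ref{secStrategy} restates the problem in terms of the states that vote against a proposal and collects the tools for the lower bound.
In Section~\ref{secConstruction} we define the extremal populations and a family of blocking sets, and in Section~\ref{secLower} we show that $n-3$ weighted games cannot reject all of them.
The matching upper bound is proved in Section~\ref{secUpper}.
Section~\ref{secGeneral} contains the proof of Theorem~\ref{thmGeneral}.

\section{Strategy}\label{secStrategy}

Put $h \coloneqq \lfloor 0.45\,n \rfloor$ and $t \coloneqq 0.35\,p(M)$, and note that $h \ge 12$ for $n \ge 27$.
A set $B \subseteq M$ is \emph{heavy} if $p(B) > t$ and \emph{light} otherwise.
It is \emph{blocking} if $M \setminus B$ is not winning.
By~\eqref{eqRule}, $B$ is blocking if and only if
\[
	|B| > h, \quad \text{or} \quad |B| \ge 4 \text{ and } B \text{ is heavy}.
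\]

\begin{definition}
	An inequality $a(B) \le \beta$ with $a \in \R^M_{\ge 0}$ and $\beta \in \R$ is \emph{valid} if all non-blocking sets $B$ satisfy it.
	A \emph{$k$-cover} of a family of blocking sets is a list of $k$ valid inequalities such that each set of the family violates at least one of them.
	Two blocking sets are \emph{non-separable} if no valid inequality is violated by both.
\end{definition}

These terms are adapted from~\cite{KoberWeltge}.
Our covers retain the inequalities, because we will use their coefficients.
Since $a(B) \le \beta$ is equivalent to $a(M \setminus B) \ge a(M) - \beta$, valid inequalities correspond to weighted games that accept every winning coalition.
Hence the dimension is the least $k$ for which the family of all blocking sets has a $k$-cover.
Non-separability will be certified by the usual trading argument~\cite{TaylorZwicker}.

\begin{lemma}\label{lemTrade}
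	Let $B, B'$ be blocking and $T, T'$ be non-blocking, and suppose that $T \cup T' = B \cup B'$ and $T \cap T' = B \cap B'$.
	Then $B$ and $B'$ are non-separable.
\end{lemma}
\begin{proof}
	A valid inequality satisfies $a(B) + a(B') = a(T) + a(T') \le 2\beta$.
\end{proof}

A family of pairs is \emph{intersecting} if no two of its members are disjoint.
Such a family is either a \emph{star}, meaning that some point (a center) lies in all its members, or a \emph{triangle}.
The next lemma is a quantitative form of the elementary case of pairs in the Kneser--Lov\'asz theorem~\cite{Lovasz}.

\begin{lemma}\label{lemKneser}
	Consider $q$ intersecting families of pairs from a set of $\nu \ge 4$ points.
	\begin{enumerate}
		\item[(a)] If $q \le \nu - 3$, then at least $\binom{\nu - q}{2}$ pairs belong to none of the families.
		\item[(b)] If $q = \nu - 2$ and every pair belongs to some family, then there is a set $\Delta$ of three points such that every family has, for every point of $\Delta$, a member containing that point.
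	\end{enumerate}
\end{lemma}
\begin{proof}
	Let $\tau$ be the number of triangles.
	Fix a center for each of the $q - \tau$ stars, and let $\Delta$ be the set of all other points, so that $|\Delta| \ge \nu - q + \tau$.
	At most $3\tau$ pairs inside $\Delta$ belong to one of the families.
	If $\nu - q \ge 3$, then $\binom{\nu - q + \tau}{2} - 3\tau$ is non-decreasing in $\tau$, which gives~(a).

	In~(b) we have $|\Delta| \ge \tau + 2$ and $\binom{|\Delta|}{2} \le 3\tau$, so $(\tau, |\Delta|)$ is $(1,3)$ or $(2,4)$.
	Two triangles contain at most five of the six pairs of a $4$-set.
	Hence there is one triangle, its vertex set is $\Delta$, and the stars have distinct centers.
	A pair that joins a center to a point of $\Delta$ can only belong to the star with this center, and the claim follows.
\end{proof}

\section{The Construction}\label{secConstruction}

Let $n \ge 27$ and put
\[
	m \coloneqq \lfloor (n-5)/2 \rfloor, \qquad s \coloneqq n - 2 - m.
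\]
Then $m \ge 11$ and $s \in \{m+3, m+4\}$.
We partition $M$ into two \emph{large} states $1$ and $2$, a set $J$ of $m$ states, a single state $\ell$, and a set $I$ of $s-1$ states, and we write $P \coloneqq I \cup \{\ell\}$.
The populations are given in Table~\ref{tabPop}, where
\[
	R \coloneqq m(h-1) + (h-3) + (s-1), \qquad G \coloneqq \lfloor (7R - 20h)/6 \rfloor.
\]

\begin{table}[ht]
	\begin{center}
		\begin{tabular}{lcccc}
			\hline
			States & $1, 2$ & $J$ & $\ell$ & $I$ \\
			\hline
			Number & $2$ & $m$ & $1$ & $s-1$ \\
			Population of each & $G$ & $h-1$ & $h-3$ & $1$ \\
			\hline
			$n = 27$ & $2 \times 126$ & $11 \times 11$ & $9$ & $13 \times 1$ \\
			$n = 28$ & $2 \times 128$ & $11 \times 11$ & $9$ & $14 \times 1$ \\
			\hline
		\end{tabular}
	\end{center}
	\caption{Populations for which the dimension is $n-2$.}
	\label{tabPop}
\end{table}

We have $t = 0.35(2G + R) = G + (7R - 6G)/20$, and hence $G + h \le t < G + h + 1$.
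So a set is light if and only if its population is at most $G + h$.
Moreover, $R \ge 12h - 1$ gives $G \ge 10h$.
Consequently, the following sets are non-blocking:
\begin{enumerate}
	\item[(N1)] sets of at most three states,
	\item[(N2)] any one state together with at most $h-1$ states of $I$,
	\item[(N3)] one large state together with at most four states of $P$,
	\item[(N4)] sets of at most ten states, none of which is large.
\end{enumerate}

Since $|I| \ge (n-1)/2 > 0.45\,n$, we can fix a set $Z \subseteq I$ with $|Z| = h+1$.
Let $\calF$ consist of $Z$ and the sets
\begin{align*}
	A(g,j,e) &\coloneqq \{g, j\} \cup e && (g \in \{1,2\},\ j \in J,\ e \subseteq P,\ |e| = 2), \\
	L(g,S) &\coloneqq \{g, \ell\} \cup S && (g \in \{1,2\},\ S \subseteq I,\ |S| = 4), \\
	F(e) &\coloneqq \{1, 2\} \cup e && (e \subseteq I,\ |e| = 2).
\end{align*}
The set $Z$ is blocking because of its size.
The other sets are blocking because they have at least four members and population at least $G + h + 1$.
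Note that $\ell$ plays two roles: it may occur in the pair $e$ of $A(g,j,e)$, and it takes the place of $j$ in $L(g,S)$.

\begin{lemma}\label{lemPairs}
	Two distinct sets $B, B' \in \calF$ are non-separable in each of the following cases.
	\begin{enumerate}
		\item[(a)] $B' = Z$.
		\item[(b)] $B \cap B' = \{g\}$ for a large state $g$.
		\item[(c)] $B \cap \{1,2\} = \{1\}$, $B' \cap \{1,2\} = \{2\}$, and $|B \cap B'| \le 1$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	In each case we give sets $T, T'$ for Lemma~\ref{lemTrade}.

	(a) Let $u$ be $j$, $\ell$, or $2$, according to whether $B$ is $A(g,j,e)$, $L(g,S)$, or $F(e)$.
	Choose distinct $z, z' \in Z \setminus B$.
	Then $T \coloneqq (B \setminus \{u\}) \cup \{z,z'\}$ is of type (N2) or (N3), and $T' \coloneqq (Z \setminus \{z,z'\}) \cup \{u\}$ is of type (N2).

	(b) Let $u$ and $u'$ be the most populous states of $B \setminus \{g\}$ and $B' \setminus \{g\}$.
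	Put $T \coloneqq \{g,u,u'\}$ and $T' \coloneqq (B \cup B') \setminus \{u,u'\}$.
	If neither set is of the form $L(g,S)$, then $T'$ is of type (N3).
	Otherwise exactly one is, and the other does not contain $\ell$.
	Then $T'$ consists of $g$ and six states of $I$, so it is of type (N2).

	(c) The set $T \coloneqq \{1,2\} \cup (B \cap B')$ is of type (N1), and $T' \coloneqq (B \cup B') \setminus \{1,2\}$ is of type (N4).
\end{proof}

\section{Proof that no \texorpdfstring{$(n-3)$}{(n-3)}-cover exists}\label{secLower}

Suppose that $\calF$ has an $(n-3)$-cover, and discard one inequality that is violated by $Z$.
By Lemma~\ref{lemPairs}(a), the remaining
\[
	n - 4 = m + s - 2
\]
inequalities cover $\calF \setminus \{Z\}$.
In this section, ``inequality'' always refers to one of these.

We call the elements of $\{1,2\} \times J$ \emph{cells} and arrange them in $2$ rows and $m$ columns.
Two cells are \emph{opposite} if they differ in both row and column.
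For an inequality $c$ and a cell $X = (g,j)$, let $E_c(X)$ be the family of pairs $e \subseteq P$ for which $A(g,j,e)$ violates $c$.
For each fixed $X$, the families $E_c(X)$ together contain all pairs in $P$.
For a fixed $c$ and distinct cells $X, X'$, we have the following.
\begin{enumerate}
	\item[(E1)] Every pair in $E_c(X)$ meets every pair in $E_c(X')$.
	\item[(E2)] If $X, X'$ are opposite and both families are non-empty, then both consist of the same single pair.
	\item[(E3)] One of the two families contains the other.
\end{enumerate}
Indeed, (E1) and (E2) follow from parts (b) and (c) of Lemma~\ref{lemPairs}.
For (E3), note that if $c$ reads $a(B) \le \beta$, then $E_c(g,j) = \{e : a(e) > \beta - a_g - a_j\}$.

\begin{definition}
	A cell $X$ \emph{owns} $c$ if $E_c(X)$ contains two disjoint pairs.
	We say that $c$ is \emph{reserved} for $X$ if, for every $4$-set $S \subseteq I$, the family $E_c(X)$ contains a pair inside $I \setminus S$.
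\end{definition}

\begin{lemma}\label{lemOwn}
	Let $X \ne X'$ be cells.
	\begin{enumerate}
		\item[(a)] If $X$ owns $c$, then $E_c(X')$ is a star with at most two pairs, and it is empty if $X'$ is opposite to $X$. In particular, $X'$ does not own $c$.
		\item[(b)] If $c$ is reserved for $X$, then $E_c(X') = \emptyset$, and no set $L(g,S)$ or $F(e)$ violates $c$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(a) By (E1), $E_c(X')$ does not contain $E_c(X)$.
	So $E_c(X') \subseteq E_c(X)$ by (E3), and (E1) shows that $E_c(X')$ is intersecting.
	Each of its pairs meets two fixed disjoint pairs of $E_c(X)$.
	The four pairs with this property form a $4$-cycle, in which an intersecting family has at most two members.
	The statement on opposite cells follows from (E2).

	(b) Suppose that $c$ is violated by a set $B$ that is of the form $L(g,S)$ or $F(e)$, or of the form $A(g,j,e)$ with $(g,j) \ne X$.
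	Since $|B \cap I| \le 4$, some pair $e' \in E_c(X)$ lies in $I \setminus B$.
	Let $X = (g',j')$.
	Then $B$ and $A(g',j',e')$ are non-separable, by Lemma~\ref{lemPairs}(b) if $g' \in B$ and by Lemma~\ref{lemPairs}(c) otherwise.
	This is a contradiction.
\end{proof}

Let $U$ be the set of cells that own no inequality.
For $X \in U$, all families $E_c(X)$ are intersecting.
We first show that $U$ is empty and then derive a contradiction from this.

\paragraph{Step 1: $U$ does not contain two opposite cells.}
Suppose that $X, X' \in U$ are opposite.
Let $u$ be the number of inequalities $c$ for which both $E_c(X)$ and $E_c(X')$ are non-empty.
Let $q$ and $q'$ count those for which only $E_c(X)$, respectively only $E_c(X')$, is non-empty, and assume $q \le q'$.
Then
\[
	2q + u \le m + s - 2 \le 2s - 5,
\]
and hence $q \le s-3$.
By (E2), each of the $u$ inequalities contributes just one pair to $X$.
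So Lemma~\ref{lemKneser}(a) gives $u \ge \binom{s-q}{2} \ge 2(s-q) - 3$, that is, $2q + u \ge 2s - 3$, a contradiction.

\paragraph{Step 2: $U$ is not a non-empty subset of one column.}
Suppose that it is, and let $X \in U$.
For each of the $2(m-1)$ cells in the other columns, choose an inequality that it owns.
These are distinct, and by Lemma~\ref{lemOwn}(a) they contribute at most $2(m-1)$ pairs to $X$ in total.
By Lemma~\ref{lemKneser}(a), the other $s - m$ inequalities miss at least $\binom{m}{2} > 2(m-1)$ pairs of $X$, a contradiction.

\paragraph{Step 3: $U$ is empty.}
Otherwise $U$ meets at least two columns by Step~2, and then it lies in a single row by Step~1.
By symmetry we may assume that this is row $2$.
For each $j \in J$ choose an inequality $c_j$ owned by $(1,j)$, and let $D$ be the set of the other $s-2$ inequalities.

Let $X \in U$.
By Lemma~\ref{lemOwn}(a), the inequalities $c_j$ contribute at most two pairs to $X$ in total.
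Any $s-3$ members of $D$ miss at least three pairs of $X$ by Lemma~\ref{lemKneser}(a).
Therefore $E_c(X) \ne \emptyset$ for all $c \in D$ and all $X \in U$.

Every cell $(1,j)$ is opposite to some cell of $U$, so (E2) yields $|E_c(1,j)| \le 1$ for all $c \in D$.
Together with Lemma~\ref{lemOwn}(a), this shows that the number of pairs missing from $E_{c_j}(1,j)$ is at most
\[
	(s-2) + 2(m-1) \le 3s - 10 < \binom{s-5}{2},
\]
where we used $s \ge 14$.
As $|I \setminus S| = s-5$ for every $4$-set $S \subseteq I$, the inequality $c_j$ is reserved for $(1,j)$.

Now fix $X = (2,j) \in U$.
By Lemma~\ref{lemOwn}(b), the $s-2$ intersecting families $E_c(X)$ with $c \in D$ contain all pairs in $P$.
Let $\Delta$ be as in Lemma~\ref{lemKneser}(b), and choose a $4$-set $S \subseteq I \setminus \Delta$.
The set $L(1,S)$ violates no reserved inequality, so it violates some $c \in D$.
Some pair $e \in E_c(X)$ contains a state of $\Delta \cap I$, and this state is not in $L(1,S)$.
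Thus $|L(1,S) \cap A(2,j,e)| \le 1$ although both sets violate $c$.
This contradicts Lemma~\ref{lemPairs}(c).

\paragraph{Step 4: Every cell has a reserved inequality.}
By Step~3, we can choose for every cell $X$ an inequality $c_X$ that it owns.
We call the other $\sigma \coloneqq s - m - 2 \in \{1,2\}$ inequalities \emph{spare}.

First let $X$ be a cell that owns no spare inequality, and let $S \subseteq I$ be a $4$-set.
By Lemma~\ref{lemKneser}(a), the spare inequalities miss at least $\binom{s-5-\sigma}{2} = \binom{m-3}{2}$ pairs of $X$ inside $I \setminus S$.
Exactly $m$ other cells are not opposite to $X$, so the inequalities $c_{X'}$ with $X' \ne X$ contribute at most $2m$ pairs.
Since $\binom{m-3}{2} > 2m$ for $m \ge 11$, some pair inside $I \setminus S$ belongs to $E_{c_X}(X)$.
Hence $c_X$ is reserved for $X$.

Next let $X$ own a spare inequality, and suppose that no inequality is reserved for $X$.
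Then, for each $c$, four states of $I$ suffice to meet all pairs of $E_c(X)$ that lie in $I$.
By the previous paragraph and Lemma~\ref{lemOwn}(b), $E_c(X)$ is empty unless $c$ is $c_X$, is spare, or is $c_{X'}$ for another cell $X'$ that owns a spare inequality.
If there is no such $X'$, then $4(1+\sigma)$ states meet all pairs in $I$.
If there is one, then $\sigma = 2$, and by Lemma~\ref{lemOwn}(a) one state suffices for each of the two inequalities owned by $X'$.
In this case $4+4+1+1 \le 4(1+\sigma)$ states meet all pairs in $I$.
However, meeting all pairs in $I$ requires $|I| - 1 = m + \sigma$ states, and $m + \sigma > 4(1+\sigma)$ because $m \ge 11$.
This contradiction completes Step~4.

\medskip
By Step~4 and Lemma~\ref{lemOwn}(b), there are $2m$ distinct reserved inequalities.
So at most $\sigma \le 2$ inequalities are violated by sets of the form $L(g,S)$ or $F(e)$.
Since $|I| \ge 13$, we can choose pairwise disjoint sets $S_1, S_2, e \subseteq I$ of sizes $4$, $4$, and $2$.
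By parts (b) and (c) of Lemma~\ref{lemPairs}, any two of
\[
	L(1,S_1), \qquad L(2,S_2), \qquad F(e)
\]
are non-separable, so these sets require three different inequalities.
Hence $\calF$ has no $(n-3)$-cover, and the populations in Table~\ref{tabPop} give dimension at least $n-2$.

\section{Proof that an \texorpdfstring{$(n-2)$}{(n-2)}-cover always exists}\label{secUpper}

From now on the populations are arbitrary.
We assume that $p_1 \ge \dots \ge p_n > 0$ and $p(M) = 1$, so that $t = 0.35$.
For $V \subseteq M$, $r \in \R$, and $k \ge 2$, let
\[
	\calB_k(V,r) \coloneqq \{ B \subseteq V : |B| \ge k,\ p(B) > r \}.
\]
Let $d_k(V,r)$ be the least number of inequalities with non-negative coefficients such that a subset of $V$ violates at least one of them if and only if it belongs to $\calB_k(V,r)$.
This number is $0$ if the family is empty.

The first lemma consists of two base cases and a standard branching step.
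Increasing the weight of one state at a time is also the idea behind the upper bound in~\cite{Chen}.

\begin{lemma}\label{lemBranch}
	The following statements hold.
	\begin{enumerate}
		\item[(a)] If $p(B) \le r$ for all $B \subseteq V$ with $|B| < k$, then $d_k(V,r) \le 1$.
		\item[(b)] $d_2(V,r) \le 1$.
		\item[(c)] For $k \ge 3$ and $v \in V$ we have
		\[
			d_k(V,r) \le d_{k-1}(V \setminus \{v\}, r - p_v) + d_k(V \setminus \{v\}, r).
		\]
		Here the first term accounts for the members of $\calB_k(V,r)$ that contain $v$, and the second for the others.
	\end{enumerate}
\end{lemma}
\begin{proof}
	For (a), use $p(B) \le r$.
	For (b), use $|B| \le 1$ if $r \le 0$, and $\sum_{v \in B} \min\{p_v, r\} \le r$ if $r > 0$.

	For (c), let $a(B) \le \beta$ be one of the inequalities for the first term.
	Give $v$ a coefficient $\lambda \ge 0$ and replace $\beta$ by $\beta + \lambda$.
	If $\lambda$ is large, all sets without $v$ satisfy the new inequality, and a set $B \ni v$ violates it exactly when $B \setminus \{v\}$ violates the old one.
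	In the inequalities for the second term, give $v$ the coefficient $0$.
	A set outside $\calB_k(V,r)$ satisfies them because it remains outside this family when $v$ is removed.
\end{proof}

\begin{lemma}\label{lemThree}
	Let $V = \{v_1, \dots, v_N\}$ be ordered by non-increasing population, where $N \ge 3$.
	\begin{enumerate}
		\item[(a)] If $p(\{v_\kappa, v_{\kappa+1}\}) \le r$, then $d_3(V,r) \le \kappa$.
		\item[(b)] $d_3(V,r) \le \lfloor (N-1)/2 \rfloor$.
		\item[(c)] If $p(V) \le 2r$, then $d_3(V,r) \le 1$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(a) Branch on $v_1, \dots, v_{\kappa-1}$ by Lemma~\ref{lemBranch}(c).
	Each step costs at most one inequality by Lemma~\ref{lemBranch}(b), and Lemma~\ref{lemBranch}(a) applies to the remaining set.

	(b) Let $\kappa \ge 1$ be maximal such that every pair in $K \coloneqq \{v_1,\dots,v_\kappa\}$ has population greater than $r$.
	If $\kappa \ge N-1$, then the inequality $|B| \le 2$ suffices.
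	Otherwise $d_3(V,r) \le \kappa$ by~(a), and it is enough to show that also $d_3(V,r) \le N - \kappa - 1$.
	Branch on all states of $V \setminus K$ except two, say $x$ and $y$, at a cost of at most $N - \kappa - 2$.
	On $K \cup \{x,y\}$, we use a single inequality with right-hand side $16$.
	The states $x$ and $y$ have coefficient $5$.
	A state $v \in K$ has coefficient $8$ if $p(\{v,x,y\}) > r$ and coefficient $6$ otherwise.
	All sets of size at most two satisfy this inequality, and $\{v,x,y\}$ violates it exactly when its population exceeds $r$.
	Every other set of size at least three contains two states of $K$.
	So it belongs to $\calB_3(V,r)$, and its coefficients add up to at least $17$.

	(c) Note that no two disjoint subsets of $V$ both have population greater than $r$.
	By~(a) we may assume that $p(\{v_1,v_2\}) > r$.
	If also $p(\{v_2,v_3\}) > r$, then a set has population greater than $r$ exactly when it contains at least two of $v_1, v_2, v_3$.
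	In this case we give these three states the coefficient $N$ and all others the coefficient $1$, and we take the right-hand side $2N$.

	So assume that $p(\{v_2,v_3\}) \le r$, and write $u \coloneqq v_1$.
	If $p_u \ge r$, then $\calB_3(V \setminus \{u\}, r)$ is empty, and branching on $u$ proves the claim.
	Otherwise put
	\[
		\gamma \coloneqq r - p_u > 0, \qquad Y \coloneqq \{ v \in V \setminus \{u\} : p_v > \gamma \}, \qquad \eta \coloneqq \sum_{v \in Y} (p_v - \gamma).
	\]
	We have $\eta \le p_u$.
	This is clear if $|Y| \le 1$, and otherwise it follows from $p_u + \eta + 2\gamma \le p(V) \le 2p_u + 2\gamma$.
	Consider the inequality $a(B) \le r - \eta$ with $a_u \coloneqq p_u - \eta$ and $a_v \coloneqq \min\{p_v, \gamma\}$ for $v \ne u$.

	If $u \in B$, it reads $a(B \setminus \{u\}) \le \gamma$.
	As in Lemma~\ref{lemBranch}(b), this fails exactly when $B \in \calB_3(V,r)$.
	If $u \notin B$ and $Y \subseteq B$, then $a(B) = p(B) - \eta$.
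	So the inequality fails exactly when $p(B) > r$, which forces $|B| \ge 3$.
	Finally, if $B$ misses $u$ and some $v \in Y$, then $p(B) \le r$ because $p(\{u,v\}) > r$, and
	\[
		a(B) \le a(V) - a_u - a_v = (p(V) - 2\eta) - (r - \eta) \le r - \eta. \qedhere
	\]
\end{proof}

We now construct the cover.
It always contains the inequality
\begin{equation}\label{eqCard}
	|B| + p(B) \le h + t.
\end{equation}
Since $0 \le p(B) \le 1$, this is violated precisely by the sets with more than $h$ members and the heavy sets with exactly $h$ members.
In particular, it is valid.
All blocking sets that satisfy~\eqref{eqCard} belong to $\calB_4(M,t)$, so the dimension is at most $1 + d_4(M,t)$.

Write $M_i \coloneqq \{i,\dots,n\}$ and $f_i \coloneqq d_3(M_{i+1}, t - p_i)$.
Lemmas~\ref{lemBranch} and~\ref{lemThree} give
\begin{align}
	d_4(M,t) &\le f_1 + \dots + f_{i-1} + 1 && \text{if } \{i,i+1,i+2\} \text{ is light}, \label{eqSum} \\
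	f_i &\le j - i && \text{if } i < j \text{ and } \{i,j,j+1\} \text{ is light}, \label{eqLight}
\end{align}
as well as
\begin{equation}\label{eqHalf}
	f_1 \le \left\lfloor \frac{n-2}{2} \right\rfloor, \qquad f_2 \le \left\lfloor \frac{n-3}{2} \right\rfloor.
\end{equation}
The two bounds in~\eqref{eqHalf} add up to $n-3$.

\paragraph{Case 1: $\{3,\dots,h+1\}$ is light.}
Then every blocking subset of $M_3$ has at least $h$ members and violates~\eqref{eqCard}.
By Lemma~\ref{lemBranch}(c), the members of $\calB_4(M,t)$ that contain $1$ or $2$ can be covered by $f_1 + f_2$ valid inequalities.
Hence the dimension is at most $1 + f_1 + f_2 \le n-2$.

\paragraph{Case 2: $\{3,\dots,h+1\}$ is heavy and $\{3,4,5\}$ is light.}
Since $h \ge 12$, we have $p(\{3,\dots,h\}) > \frac{h-2}{h-1}\, t > 0.3$, and therefore
\[
	p(M_{h+1}) < 0.7 - p_1 - p_2 \le 2(t - p_2).
\]
Branching on $3,\dots,h$ and applying Lemma~\ref{lemThree}(c) to $M_{h+1}$, we obtain $f_2 \le (h-2) + 1$.
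Moreover, $h \le \lfloor (n-3)/2 \rfloor$.
This holds with equality for $n \in \{27,28,29\}$ and follows from $0.45\,n \le (n-3)/2$ for $n \ge 30$.
So the second bound in~\eqref{eqHalf} improves by one, and $f_1 + f_2 \le n-4$.
By~\eqref{eqSum}, the dimension is at most $1 + f_1 + f_2 + 1 \le n-2$.

\paragraph{Case 3: $\{3,4,5\}$ is heavy.}
We show that $d_4(M,t) \le n-3$, using the fact that there are no three pairwise disjoint heavy sets.

If $\{5,6,7\}$ is heavy, then so is every triple in $\{1,\dots,7\}$.
Hence every heavy set contains at least two of these seven states, as otherwise its complement would contain two disjoint heavy triples.
Branching on $i+1,\dots,7$ gives $f_i \le 7-i$ for $i \le 7$, and $d_4(M_8,t) = 0$.
Thus $d_4(M,t) \le 21$.

Now let $\{5,6,7\}$ be light, so that $d_4(M,t) \le f_1 + f_2 + f_3 + f_4 + 1$ by~\eqref{eqSum}.
If $\{2,6,7\}$ is light, then~\eqref{eqLight} and~\eqref{eqHalf} give
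\[
	d_4(M,t) \le \lfloor (n-2)/2 \rfloor + 4 + 3 + 2 + 1.
\]
If $\{2,6,7\}$ is heavy, then $\{1,8,9\}$ is light, because it is disjoint from $\{2,6,7\}$ and $\{3,4,5\}$.
In this case~\eqref{eqLight} gives $d_4(M,t) \le 7 + 6 + 5 + 4 + 1 = 23$.
All three bounds are at most $n-3$ for $n \ge 27$.

\medskip
So the dimension is at most $n-2$ in every case.
Together with Section~\ref{secLower}, this proves Theorem~\ref{thmMain}.

The same estimates indicate why the real data are far from extremal.
For the populations of 2014~\cite[Table~1]{KurzNapel}, the triples $\{1,5,6\}$, $\{2,4,5\}$, and $\{3,4,5\}$ are light.
Hence \eqref{eqSum} and~\eqref{eqLight} recover the bound $1 + (4 + 2 + 1) = 8$ of~\cite{Ley}.

\section{Larger blocking minorities}\label{secGeneral}

It remains to prove Theorem~\ref{thmGeneral}.
Fix $b \ge 4$ and let $n$ be large, so that in particular $h \ge b+1$.
We keep the normalization $p(M) = 1$.
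The blocking sets are now the members of $\calB_b(M,t)$ and the sets with more than $h$ members.

For the upper bound, parts (b) and (c) of Lemma~\ref{lemBranch} and induction give $d_k(V,r) \le \binom{|V|}{k-2}$.
Fewer than $3b$ states have population greater than $t/(b-1)$.
After branching on these, Lemma~\ref{lemBranch}(a) applies to the remaining states.
Adding the inequality $|B| \le h$, we see that the dimension is at most $3b\binom{n-1}{b-3} + 2$.

For the lower bound, we obtain pairwise non-separable sets from an error-correcting code, an idea used for other games in~\cite{OlsenKurzMolinero,Kurz}.
Put $k \coloneqq b-1$.
By Bertrand's postulate, there is a prime $q \ge k$ with $kq \le n-2$ and $q = \Omega(n)$.
Let $\varepsilon > 0$ be small and $w \coloneqq \sum_{i=1}^k 3^{k-i}$.
We take one state $g$ of population $t - \varepsilon(w - \frac12)$ and, for each $i \in \{1,\dots,k\}$ and $z \in \mathbb{F}_q$, a state $(i,z)$ of population $\varepsilon\, 3^{k-i}$.
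The other states, of which there is at least one, share the rest of the population equally.

For $x \in \mathbb{F}_q^k$, the set $B_x \coloneqq \{g\} \cup \{(i,x_i) : 1 \le i \le k\}$ has $b$ members and population $t + \varepsilon/2$, so it is blocking.
Consider the $q^{k-2}$ vectors $x$ with $\sum_i x_i = \sum_i i\,x_i = 0$.
Any two of them, say $x$ and $y$, differ in at least three positions $i < i' < i''$.
Move $(i,y_i)$ from $B_y$ to $B_x$, and move $(i',x_{i'})$ and $(i'',x_{i''})$ from $B_x$ to $B_y$.
Then $B_x$ turns into a set of $b-1$ states.
The set $B_y$ turns into a set of $b+1 \le h$ states, which is light because $3^{k-i} - 3^{k-i'} - 3^{k-i''} \ge 1$.
Both new sets are non-blocking, so $B_x$ and $B_y$ are non-separable by Lemma~\ref{lemTrade}.
Hence the dimension is at least $q^{b-3} = \Omega(n^{b-3})$, and Theorem~\ref{thmGeneral} follows.

\begin{thebibliography}{99}

\bibitem{Chen}
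Y.~Chen, W.~S.~Cheung, and T.~W.~Ng.
An upper bound on the dimension of the voting system of the European Union Council under the Lisbon rules.
arXiv:1907.09711, 2019.

\bibitem{CheungNg}
W.~S.~Cheung and T.~W.~Ng.
A three-dimensional voting system in Hong Kong.
\emph{European Journal of Operational Research}, 236(1):292--297, 2014.

\bibitem{Freixas}
J.~Freixas.
The dimension for the European Union Council under the Nice rules.
\emph{European Journal of Operational Research}, 156(2):415--419, 2004.

\bibitem{KoberWeltge}
S.~Kober and S.~Weltge.
Improved lower bound on the dimension of the EU council's voting rules.
\emph{Optimization Letters}, 15(4):1293--1302, 2021.

\bibitem{Kurz}
S.~Kurz.
A note on the growth of the dimension in complete simple games.
arXiv:2006.05193, 2020.

\bibitem{KurzNapel}
S.~Kurz and S.~Napel.
Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record.
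\emph{Optimization Letters}, 10(6):1245--1256, 2016.

\bibitem{Ley}
E.~Ley, M.~Merkert, and H.~Strautz.
Determining the dimension of the EU Council voting rule.
arXiv:2611.37353, 2026.

\bibitem{Lovasz}
L.~Lov\'asz.
Kneser's conjecture, chromatic number, and homotopy.
\emph{Journal of Combinatorial Theory, Series A}, 25(3):319--324, 1978.

\bibitem{ODwyerSlinko}
L.~O'Dwyer and A.~Slinko.
Growth of dimension in complete simple games.
\emph{Mathematical Social Sciences}, 90:2--8, 2017.

\bibitem{OlsenKurzMolinero}
M.~Olsen, S.~Kurz, and X.~Molinero.
On the construction of high-dimensional simple games.
In \emph{Proceedings of the 22nd European Conference on Artificial Intelligence}, pages 880--885. IOS Press, 2016.

\bibitem{TaylorZwicker}
A.~D.~Taylor and W.~S.~Zwicker.
\emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}.
Princeton University Press, 1999.

\end{thebibliography}

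\end{document}
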